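# Adaptive Sampling Can Speed Up SVRG by a Factor of n on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSVRG [Shen et al., 2016] runs proximal SVRG with the Adaptive Probability (AP), which minimizes the variance of each stochastic gradient. We determine, up to a constant, how much this can gain over the best fixed sampling when the components and the regularizer are quadratic. Throughout, the step size and the epoch length are constant during a run, and evaluating AP is not charged.

We construct a least-squares problem with $n$ components, a partial ridge penalty and any condition number $\kappa\ge Cn$. AdaSVRG reaches expected relative accuracy $\epsilon$ on it with $O(\kappa\log(1/\epsilon))$ component gradients, from every starting point. From one starting point, SVRG needs $\Omega(n\kappa\log(1/\epsilon))$ under every fixed sampling, mini-batches included. No unbiased sampling rule gains more than a factor of $n$ on any quadratic problem. With a weaker penalty, a gain of $\sqrt n/\mathrm{polylog}(n)$ holds with high probability against batch sizes up to $\sqrt n$. Without a regularizer, we obtain a gain of order $\sqrt n$ in expectation. The main proof rests on an approximate conservation law for the AP dynamics.

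## 1 Introduction

Many learning tasks lead to a regularized finite sum

$$\min_{\mathbf w}\Big\{\mathbf P(\mathbf w):=\mathbf F(\mathbf w)+\mathbf G(\mathbf w)\Big\},\qquad \mathbf F:=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

where $f_i$ is convex and $L_i$-smooth, $\mathbf F$ is $\mu$-strongly convex, and $\mathbf G$ is convex. SVRG [Johnson and Zhang, 2013] solves (1) at a linear rate, which depends on how the components are sampled. With the *Importance Probability* (IP) $p_i\propto L_i$, it needs $O((n+\bar L/\mu)\log(1/\epsilon))$ component gradients, where $\bar L$ is the mean of the $L_i$ [Xiao and Zhang, 2014]. Qian et al. [2021] analyze loopless SVRG under arbitrary fixed samplings, including mini-batches.

Shen et al. [2016] proposed the *Adaptive Probability* (AP), which minimizes the variance of the current step. Their analysis of the resulting method, AdaSVRG, replaces $\bar L$ by constants $L_A^{(k)}\le\bar L$ that depend on the iterates. Stich et al. [2017] showed that the analogous rule for coordinate descent can improve one step by a factor of the dimension when the gradient is concentrated. Zhao et al. [2023] use AP as the benchmark for learned samplers, and bound the error of loopless SVRG through the accumulated difference in variance from IP.

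These bounds show a large gain only if the iterates keep visiting favorable points, and they do not say whether that happens. One can force it by starting with zero error in most coordinates, but this says little about the method. To our knowledge, no earlier result gives a growing gain over the best fixed sampling on a quadratic problem, with a guarantee for AdaSVRG that holds from every starting point.

The closest technique comes from numerical linear algebra. Weare and Webber [2023], following Lim and Weare [2017], prove dimension-independent bounds for an averaged Richardson iteration with random sparsification. They use $\ell_1$ contractivity, and they contrast their step size with the much smaller one of SGD. Our Section 5 uses an argument of that kind. On our main instance, however, a step of AdaSVRG can expand the $\ell_1$ norm, and stability comes from updates of opposite sign that cancel. The stabilizing role of such cancellation is known in quantum Monte Carlo [Booth et al., 2009; Spencer et al., 2012].

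We compare sampling rules within SVRG, with constant step size and epoch length, and we do not charge for evaluating AP. We prove the following.

i. On a penalized least-squares problem, AdaSVRG converges in expectation from every starting point, with a step size of order $n/\bar L$. Every fixed sampling is slower by a factor $\Omega(n)$ from some starting point (Theorems 1 and 2).

ii. The factor $n$ is the largest possible, for every unbiased sampling rule and every quadratic problem (Theorem 4).

iii. A polynomial gain survives when expectation is replaced by high probability, for batch sizes up to $\sqrt n$ (Theorem 3). In expectation, a polynomial gain also holds with $\mathbf G=0$ (Theorem 5).

All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|V\|_{L^2}:=(\mathbb EV^2)^{1/2}$, and $\mathbb E_k$ for expectation given the history before step $k$. The letters $c,C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. We assume $n\ge4$. For an epoch length $m$, let

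$$\phi(\gamma):=\frac1m\sum_{k=1}^m\gamma^k .$$

We use two standard inequalities. A martingale $S_k$ with increments bounded by $B$ satisfies $\Pr\{\max_{k\le H}|S_k-S_0|\ge t\}\le2e^{-t^2/(2HB^2)}$ (Azuma–Hoeffding). A binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$ (Chernoff).

### 2.2 Variance Reducing

An epoch of SVRG starts at the snapshot, $\mathbf w_0=\tilde{\mathbf w}$. For $k=0,\dots,m-1$ it sets

$$\mathbf w_{k+1}=\mathrm{prox}_{\eta,\mathbf G}(\mathbf w_k-\eta\mathbf g_k),\qquad \mathbf g_k=\nabla\mathbf F(\tilde{\mathbf w})+\frac1n\sum_{i=1}^n\omega_{k,i}\beta_{k,i}, \tag{2}$$

where $\beta_{k,i}:=\nabla f_i(\mathbf w_k)-\nabla f_i(\tilde{\mathbf w})$ and the $\omega_{k,i}$ are random weights. The next snapshot is $\frac1m\sum_{k=1}^m\mathbf w_k$. We denote the snapshot after $T$ epochs by $\tilde{\mathbf w}^{(T)}$. A sampling rule is *unbiased* if $\mathbb E_k\mathbf g_k=\nabla\mathbf F(\mathbf w_k)$.

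**Fixed sampling.** Nonempty sets $S_k\subseteq\{1,\dots,n\}$ are drawn independently from one distribution with $p_i:=\Pr\{i\in S_k\}>0$, and $\omega_{k,i}=\mathbf 1\{i\in S_k\}/p_i$. The batch size is $b:=\sum_ip_i$. Uniform sampling, IP and the full batch are special cases. The distribution, $\eta$ and $m$ may be tuned to the problem.

**Adaptive sampling.** AP draws one index $j$ with probability $p_j\propto\|\beta_{k,j}\|$ and gives it weight $1/p_j$, so $b=1$. If all $\beta_{k,i}$ vanish, then $\mathbf g_k=\nabla\mathbf F(\tilde{\mathbf w})$. This is AdaSVRG, Algorithm 1 of Shen et al. [2016].

The *cost* of $T$ epochs is $T(n+bm)$. As in the convergence theorems of Shen et al., the work of computing AP is left out.

## 3 Methodology

### 3.1 The Instance

Let $d=n-1$ and $\mathbf w=(\mathbf x,z)\in\mathbb R^d\times\mathbb R$. For $0<\lambda\le1/4$ and $\mu=1/\kappa\le1$, define

$$f_i=\frac n2x_i^2\quad(i\le d),\qquad f_n=\frac{n\mu}2z^2,\qquad \mathbf G=\frac\lambda2\|\mathbf x\|^2. \tag{3}$$

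This is least squares with an orthogonal design and a ridge penalty on all coefficients but one. Nonzero labels would only translate the iterates. We have

$$\mathbf P=\frac{1+\lambda}2\|\mathbf x\|^2+\frac\mu2z^2,\qquad \min\mathbf P=0 .$$

The condition number of $\mathbf F$ is $\kappa$, and $\bar L/\mu=\Theta(n\kappa)$. Our lower bounds use the starting point $\mathbf w^\circ:=(\mathbf 1,\sqrt{n\kappa})$, for which $\mathbf P(\mathbf w^\circ)\le2n$.

Within an epoch, put $\mathbf y_k:=\mathbf x_k-\tilde{\mathbf x}$, $u_k:=z_k-\tilde z$ and $\theta:=1/(1+\eta\lambda)$. Then $\mathbf y_0=0$, $u_0=0$, and (2) becomes

$$y_{k+1,i}=\theta(1-\eta\omega_{k,i})y_{k,i}-\theta\eta(1+\lambda)\tilde x_i,\qquad u_{k+1}=(1-\eta\mu\omega_{k,n})u_k-\eta\mu\tilde z. \tag{4}$$

### 3.2 AP vs. Fixed Sampling on the Instance

Define

$$v_k:=\mu|u_k|,\qquad N_k:=\frac1n\sum_i\|\beta_{k,i}\|=\|\mathbf y_k\|_1+v_k .$$

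A *kick* of size $s$ replaces an entry $a$ by $a-s\,\mathrm{sign}(a)$. AP kicks $y_{k,i}$ with probability $|y_{k,i}|/N_k$ and kicks $u_k$ with probability $v_k/N_k$. The size of the kick is always $\eta N_k$.

When $\eta\gg1/n$, a kick throws a typical entry far past zero. But that entry is then likely to be drawn again, and the second kick nearly undoes the first. To quantify this, note that a kick of size $s$ on an entry of $\mathbf a$ with modulus $t$ gives

$$\Delta\|\mathbf a\|_1=s-2t+2(t-s)_+,\qquad \Delta\|\mathbf a\|^2=s(s-2t). \tag{5}$$

If $s=\eta\|\mathbf a\|_1$ and $t\le s$, then

$$\|\mathbf a\|_1^2-\frac2\eta\|\mathbf a\|^2$$

changes by at most $s^2$, so it is almost conserved. The same quantity is proportional to the drift of $\|\mathbf a\|^2$. As a result, the undamped process grows polynomially instead of exponentially. We state this in the norm $M(\mathbf a):=\max\{\|\mathbf a\|_1,\|\mathbf a\|_\infty/\eta\}$.

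**Lemma 1.** *There is a universal $c_0\in(0,10^{-3}]$ with the following property. Let $\tau\ge1$, $0<\eta\le c_0\tau^{-6}$ and $H\le\tau/\eta$. Let $\mathbf a_0,\dots,\mathbf a_H\in\mathbb R^d$ be an adapted process with $M(\mathbf a_0)\le1$. Put $\ell_k:=\|\mathbf a_k\|_1$ and $\ell_k^*:=\max\{1,\ell_0,\dots,\ell_k\}$. Suppose that step $k$ has two parts.*

1. *For some $\delta_k\in[0,\eta^2\ell_k^*]$ determined by the history, entry $i$ receives a kick of size $\eta(\ell_k+\delta_k)$ with probability $|a_{k,i}|/(\ell_k+\delta_k)$. With the remaining probability there is no kick.*
2. *A vector $\mathbf r_k$ with $\|\mathbf r_k\|_1\le\eta^3$ is added.*

*Then $\mathbb E\max_{k\le H}M(\mathbf a_k)^2\le30\tau$.*

**Remark 1.** The bound does not depend on $d$. A one-step estimate cannot give it: at $\mathbf a=\mathbf 1$ with $d\gg1/\eta$, every kick multiplies the $\ell_1$ norm by almost $1+\eta$. Since $\theta(1+\eta)>1$, the penalty in (3) does not offset this expansion. It does offset polynomial growth, however small $\lambda$ is.

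For an epoch with a given snapshot, define

$$\mathcal N:=\max_{k<m}\|N_k\|_{L^2},\qquad U:=\max_{k<m}\|u_k\|_{L^2},\qquad R:=\|\tilde{\mathbf x}\|_1+\mu|\tilde z| .$$

The next two lemmas bound the noise of AdaSVRG and turn that bound into a contraction.

**Lemma 2.** *Let $\tau>1/\lambda$ solve $e^{\lambda\tau}=120\tau$. Let $\eta=c_0\tau^{-6}$ and $\mu\le\eta^3$. Then AdaSVRG on (3) satisfies, with $\Gamma=12\sqrt\tau\,\eta^{-3}$,*

$$\mathcal N\le\Gamma(\mu U+R). \tag{6}$$

**Lemma 3.** *Let $\eta\le1/12$ and $m=\lceil2\kappa/\eta\rceil$. Suppose that (6) holds with some $\Gamma\ge1$, and that $\kappa\ge3000\eta\Gamma^2n$. Then the next snapshot $\tilde{\mathbf w}^+$ of AdaSVRG satisfies $\mathbb E\mathbf P(\tilde{\mathbf w}^+)\le\frac12\mathbf P(\tilde{\mathbf w})$.*

Under fixed sampling, each coordinate follows a scalar linear recursion, and a large update does not make its own reversal more likely.

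**Lemma 4.** *Let $y_0=0$ and $y_{k+1}=(1-h)y_k+h-h\varepsilon_ky_k$, where $h>0$ and the $\varepsilon_k$ are i.i.d. with mean $0$ and variance $\sigma^2$. If $m\ge100$, $hm\ge100$ and $h\sigma^2\ge20$, then $\bar y:=\frac1m\sum_{k=1}^my_k$ has variance at least $1$.*

## 4 Analysis

### 4.1 Convergence Analysis of AdaSVRG

**Theorem 1.** *Consider (3) with $\kappa\ge C\lambda^{-32}n$. There is a step size $\eta\in[c\lambda^7,1]$, depending only on $\lambda$, such that AdaSVRG with $m=\lceil2\kappa/\eta\rceil$ satisfies*

$$\mathbb E\mathbf P(\tilde{\mathbf w}^{(T)})\le2^{-T}\mathbf P(\tilde{\mathbf w}^{(0)})$$

*for every starting point and every $T$. Each epoch costs $O(\lambda^{-7}\kappa)$.*

**Remark 2.** Take $\lambda=1/4$. The step size is then a constant, while $\bar L=\Theta(n)$. For $\kappa=\Theta(n)$, the cost is $O(\sqrt{\bar L/\mu}\,\log(1/\epsilon))$. We have not optimized the powers of $\lambda$.

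**Remark 3.** Theorem 1 of Shen et al. [2016] requires $\eta<1/(4L_A^{(k)})$, where the variance of $\mathbf g_k$ is at most $4L_A^{(k)}$ times the sum of the gaps at $\mathbf w_k$ and $\tilde{\mathbf w}$. At $k=1$ in our run from $\mathbf w^\circ$, the variance is at least $\eta^2(n-1)(n-2)$ and both gaps are at most $2n$. Hence $L_A^{(1)}=\Omega(\eta^2n)$. For $\lambda=1/4$, AdaSVRG therefore converges although that condition fails by a factor $\Omega(n)$.

### 4.2 Lower Bounds for Fixed Sampling

**Theorem 2.** *Consider (3) with $\kappa\ge32$, and let $0<\epsilon\le1/20$. Run SVRG from $\mathbf w^\circ$ with any fixed sampling, any $\eta>0$ and any $m$. If $\mathbb E\mathbf P(\tilde{\mathbf w}^{(T)})\le\epsilon\mathbf P(\mathbf w^\circ)$, then*

$$T(n+bm)\ge c\,n\kappa\log(1/\epsilon).$$

**Remark 4.** This matches the upper bound of Xiao and Zhang [2014] for IP. So IP is optimal among fixed samplings on (3), up to a constant.

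A lower bound in expectation could be caused by rare events alone. The next theorem shows that a polynomial gap remains in typical runs.

**Theorem 3.** *Consider (3) with $n\ge C$, $\lambda=1/(16\log n)$ and $\kappa\ge n$. Run SVRG from $\mathbf w^\circ$ with any fixed sampling with $b\le\sqrt n$, any $\eta>0$ and any $m$. If $T(n+bm)\le n^{3/2}/\log^2n$, then*

$$\Pr\big\{\mathbf P(\tilde{\mathbf w}^{(T)})\ge\mathbf P(\mathbf w^\circ)/32\big\}\ge1-O(1/\log n).$$

**Remark 5.** Take this $\lambda$ and $\kappa=C\lambda^{-32}n$. By Theorem 1 and Markov's inequality, AdaSVRG gets below the same level with probability $1-1/n$ at cost $O(n\log^{40}n)$.

### 4.3 The Largest Possible Gain

**Theorem 4.** *Let all $f_i$ and $\mathbf G$ be convex quadratics. Run SVRG with any unbiased sampling rule that draws at least one component per step. The full batch, with the same starting point, $\eta$, $m$ and $T$, attains an objective value no larger than the expected value of that run. Its cost is at most $n$ times as large.*

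**Remark 6.** By Theorems 1, 2 and 4, the largest gain of adaptive over fixed sampling on quadratic problems is $\Theta(n)$, and AP attains it. Theorems 2 and 4 also show that every unbiased rule costs $\Omega(\kappa\log(1/\epsilon))$ from $\mathbf w^\circ$. For $\lambda=1/4$ and $\kappa\ge Cn$, AP is thus optimal on (3) up to a constant, even among rules that plan ahead.

## 5 Unregularized Variant

The gain does not require a proximal step. Let $d=n-2$, and treat the penalty as a component that must itself be sampled:

$$f_i=\frac n2x_i^2\quad(i\le d),\qquad f_{n-1}=n\|\mathbf x\|^2,\qquad f_n=\frac{n\mu}2z^2,\qquad\mathbf G=0. \tag{7}$$

Now $\mathbf P=\frac32\|\mathbf x\|^2+\frac\mu2z^2$. We keep $\kappa=1/\mu$ and $\mathbf w^\circ=(\mathbf 1,\sqrt{n\kappa})$.

**Theorem 5.** *Consider (7) with $\kappa\ge C\sqrt n$. AdaSVRG with $\eta=1/(12\sqrt n)$ and $m=\lceil2\kappa/\eta\rceil$ satisfies $\mathbb E\mathbf P(\tilde{\mathbf w}^{(T)})\le2^{-T}\mathbf P(\tilde{\mathbf w}^{(0)})$ from every starting point, at cost $O(\sqrt n\,\kappa)$ per epoch. The lower bound of Theorem 2 holds for (7) as well.*

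## 6 Conclusion

On quadratic problems, AP can make SVRG faster than every fixed sampling by a factor of order $n$, and no unbiased rule can gain more. The gain comes from cancellation between steps, which a bound on the variance of single steps does not capture.

Our instances are diagonal and easy to solve by other means, so the results compare sampling rules and are not oracle lower bounds. The optimal factor in probability, and the optimal factor for $\mathbf G=0$, are not determined here. In both cases we prove a gain of about $\sqrt n$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Write $s_k:=\eta(\ell_k+\delta_k)$.

**Sure bounds.** We have $\ell_{k+1}\le\ell_k+s_k+\eta^3\le(1+2\eta)\ell_k^*$, so $\ell_H^*\le e^{2\tau}$. A kick sends a modulus $t$ to $|t-s_k|\le\max\{t,s_k\}$. By induction,

$$\|\mathbf a_k\|_\infty\le\eta(1+\eta^2)\ell_k^*+k\eta^3\le\eta(1+2\tau\eta)\ell_k^*. \tag{8}$$

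Thus $M(\mathbf a_k)\le(1+2\tau\eta)\ell_k^*$. It suffices to prove $\Pr\{(\ell_H^*)^2>27\tau\}\le e^{-4\tau}$, because then

$$\mathbb E\max_kM(\mathbf a_k)^2\le(1+2\tau\eta)^2(27\tau+1)\le30\tau .$$

**Increments.** Define

$$X_k:=\ell_k^2,\qquad X_k^*:=(\ell_k^*)^2,\qquad Z_k:=\frac2\eta\|\mathbf a_k\|^2,\qquad Y_k:=X_k-Z_k .$$

Then $X_0\le1$ and $Z_0\le\frac2\eta\|\mathbf a_0\|_1\|\mathbf a_0\|_\infty\le2$. Let $k_1$ be the first index with $X_k>27\tau$, or $H$ if there is none.

Fix $k<k_1$. Both $s_k$ and $\|\mathbf a_k\|_\infty$ are $O(\eta\sqrt\tau)$, and $\delta_k=O(\eta^2\sqrt\tau)$. Adding $\mathbf r_k$ changes $X$ and $Z$ by $O(\eta^3\sqrt\tau)$. By (5), a kick on an entry of modulus $t$ changes $Z$ by $2(\ell_k+\delta_k)(s_k-2t)$. It changes $X$ by $2\ell_k\Delta+\Delta^2$, where $\Delta=s_k-2t+2(t-s_k)_+$ and $|\Delta|\le s_k$. Hence $X$ and $Z$ have increments $O(\eta\tau)$, and the kick changes $Y$ by

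$$4\ell_k(t-s_k)_++O(\eta^2\tau).$$

By (8), $(t-s_k)_+\le\eta(\ell_k^*-\ell_k)+2\tau\eta^2\ell_k^*$. Also $2\ell_k(\ell_k^*-\ell_k)\le X_k^*-X_k$. Therefore, with or without a kick,

$$-O(\eta^2\tau^2)\le Y_{k+1}-Y_k\le2\eta(X_k^*-X_k)+O(\eta^2\tau^2).$$

Averaging over the kicked entry gives

$$\mathbb E_k[Z_{k+1}-Z_k]=2\ell_ks_k-4\|\mathbf a_k\|^2+O(\eta^3\sqrt\tau)=2\eta Y_k+O(\eta^2\tau^2).$$

**Concentration.** Put $\rho:=1/(4\tau)$. Over $H$ steps, the error terms above sum to $O(\eta\tau^3)$, which is at most $\rho/2$ for small $c_0$.

By Azuma–Hoeffding, the martingale part of $Z$, stopped at $k_1$, stays within $\rho/4$ of zero except with probability $2\exp(-c/(\eta\tau^5))$. For small $c_0$ this is at most $e^{-4\tau}$. Outside that event, for all $k\le l\le k_1$,

$$\Big|Z_l-Z_k-2\eta\sum_{j=k}^{l-1}Y_j\Big|\le\rho, \tag{9}$$

$$-\rho\le Y_l-Y_k\le\rho+2\eta\sum_{j=k}^{l-1}(X_j^*-X_j). \tag{10}$$

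**The deterministic argument.** Assume (9) and (10), and suppose that $X_{k_1}>27\tau$. Let $k_0$ be the first index with $X_k\ge4$. For small $c_0$, the increments of $X$ are at most $1$, so $X_{k_0}^*=X_{k_0}\le5$.

We claim that $Y_{k_0}\ge\rho$. Otherwise (10) gives $Y_j<2\rho$ for all $j\le k_0$. Then (9) gives $Z_{k_0}\le2+\rho+4\tau\rho=3+\rho$. Hence $X_{k_0}<3+2\rho<4$, which is false.

By the claim and (10), $Y_j\ge0$ for $k_0\le j\le k_1$. Adding (9) and (10) now gives $X_l\ge X_k-2\rho$ for $k_0\le k\le l\le k_1$. So $X_j^*-X_j\le2\rho$ on this range, and (10) yields

$$Y_j\le5+\rho+4\tau\rho\le7 .$$

Since $Z_{k_0}\le X_{k_0}\le5$, (9) gives $Z_{k_1}\le5+\rho+14\tau$. Thus $X_{k_1}\le13+14\tau\le27\tau$, a contradiction. ∎

### A.2 Proof of Lemma 2

If $R=0$, nothing moves, so assume $R>0$. Let $H:=\lfloor\tau/\eta\rfloor$. Then

$$\theta^{-H}\le e^{\lambda\tau}=120\tau,\qquad\theta^{2H}\le e^{-\lambda\tau}=\frac1{120\tau}.$$

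The second inequality uses $\log(1+\eta\lambda)\ge\frac34\eta\lambda$ and $\eta H\ge\frac23\tau$.

Condition on the history up to a step $j$, and consider the next $H$ steps of (4), continued past $m$ if necessary. Put

$$\Lambda:=M(\mathbf y_j)+\eta^{-3}(v_j+R),\qquad\mathbf a_k:=\frac{\theta^{-k}\mathbf y_{j+k}}\Lambda .$$

Then $M(\mathbf a_0)\le1$. By (4), $\mathbf a_k$ evolves as in Lemma 1, with

$$\delta_k=\frac{\theta^{-k}v_{j+k}}\Lambda,\qquad\mathbf r_k=-\frac{\theta^{-k}\eta(1+\lambda)\tilde{\mathbf x}}\Lambda .$$

We check the two size conditions. First, $\|\mathbf r_k\|_1\le150\tau\eta^4\le\eta^3$. Second, (4) gives $v_{l+1}\le v_l+\eta\mu(\|\mathbf y_l\|_1+v_l+R)$ at every step $l$. Using $\mu\le\eta^3$,

$$v_{j+k}\le e^{\mu\tau}\big(v_j+\mu\tau(\Lambda\ell_k^*+R)\big)\le4\tau\eta^3\Lambda\ell_k^* .$$

Hence $\delta_k\le480\tau^2\eta^3\ell_k^*\le\eta^2\ell_k^*$. Lemma 1 now gives

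$$\mathbb E_jM(\mathbf y_{j+H})^2\le\Lambda^2/4,\qquad\mathbb E_jM(\mathbf y_{j+k})^2\le30\tau\Lambda^2\quad(k\le H).$$

Let $D:=\eta^{-3}(\mu U+R)$. For $j<m$, the first inequality implies

$$\|M(\mathbf y_{j+H})\|_{L^2}\le\tfrac12\big(\|M(\mathbf y_j)\|_{L^2}+D\big).$$

Since $\mathbf y_0=0$, we get $\|M(\mathbf y_j)\|_{L^2}\le D$ at all multiples $j$ of $H$ below $m$. The second inequality then gives $\|M(\mathbf y_k)\|_{L^2}\le2\sqrt{30\tau}\,D$ for all $k<m$. Finally $N_k\le M(\mathbf y_k)+v_k$, and (6) follows. ∎

### A.3 Proof of Lemma 3

Let $\gamma:=\theta(1-\eta)$ and $q:=1+\lambda$. Subtracting conditional means in (2) gives

$$\mathbf x_{k+1}=\gamma\mathbf x_k+\zeta_k,\qquad z_{k+1}=(1-\eta\mu)z_k+\xi_k,$$

where $\zeta_k$ and $\xi_k$ are martingale differences. The proof uses only this decomposition and the following facts:

$$\mathbb E_k\|\zeta_k\|^2\le\eta^2N_k^2,\qquad\mathbb E_k\xi_k^2\le\eta^2v_kN_k,\qquad0\le\gamma\le1-\eta,$$

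$$\mathbf P=\frac q2\|\mathbf x\|^2+\frac\mu2z^2\quad\text{with }1\le q\le3 .$$

The first two hold because the kick has size $\eta N_k$ and falls on $u_k$ with probability $v_k/N_k$. The quantities $U$ and $\mathcal N$ are finite, since an epoch has finitely many outcomes.

As $m\le3/(\eta\mu)$, Cauchy–Schwarz gives

$$\sum_{k<m}\mathbb E\xi_k^2\le m\eta^2\mu U\mathcal N\le3\eta U\mathcal N .$$

Since $|\mathbb Eu_k|\le|\tilde z|$, we get $U\le|\tilde z|+\sqrt{3\eta U\mathcal N}$, and so $U\le2|\tilde z|+3\eta\mathcal N$. Substituting in (6) gives $\mathcal N\le\Gamma(3R+3\eta\mu\mathcal N)$. The assumption on $\kappa$ implies $3\eta\mu\Gamma\le1/2$. Therefore

$$\mathcal N^2\le36\Gamma^2R^2\le72\Gamma^2n\,\mathbf P(\tilde{\mathbf w}),$$

where the last step uses $R^2\le n(\|\tilde{\mathbf x}\|^2+\mu^2\tilde z^2)$.

The mean of the next snapshot is $(\phi(\gamma)\tilde{\mathbf x},\phi(1-\eta\mu)\tilde z)$. Both factors lie in $[0,1/(m\eta\mu)]\subseteq[0,1/2]$. In the snapshot, each $\zeta_k$ has a coefficient of at most $1/(m\eta)$, and each $\xi_k$ has a coefficient of at most $1$. By orthogonality,

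$$\mathbb E\mathbf P(\tilde{\mathbf w}^+)\le\frac14\mathbf P(\tilde{\mathbf w})+\frac{3\mathcal N^2}{2m}+\frac32\eta\mu U\mathcal N .$$

The middle term is at most $\frac34\eta\mu\mathcal N^2$. The last term is at most

$$3\eta\mu|\tilde z|\mathcal N+\tfrac92\eta^2\mu\mathcal N^2\le\tfrac1{16}\mu\tilde z^2+41\eta^2\mu\mathcal N^2 .$$

Using $\eta\le1/12$, we conclude that

$$\mathbb E\mathbf P(\tilde{\mathbf w}^+)\le\tfrac38\mathbf P(\tilde{\mathbf w})+5\eta\mu\mathcal N^2\le\Big(\frac38+\frac{360\eta\Gamma^2n}\kappa\Big)\mathbf P(\tilde{\mathbf w})\le\tfrac12\mathbf P(\tilde{\mathbf w}).\qquad∎$$

### A.4 Proof of Theorem 1

Take $\tau$, $\eta$ and $\Gamma$ from Lemma 2. Since $\tau=O(\lambda^{-1}\log(1/\lambda))$, we have $\eta\ge c\lambda^7$ and $\eta\Gamma^2=O(\tau^{31})=O(\lambda^{-32})$. For large $C$, the assumption on $\kappa$ gives both $\mu\le\eta^3$ and $\kappa\ge3000\eta\Gamma^2n$. Apply Lemmas 2 and 3 to each epoch, conditionally on its snapshot. An epoch costs $n+m=O(\lambda^{-7}\kappa)$. ∎

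### A.5 Proof of Lemma 4

Put $\gamma:=1-h$, so that $\mathbb Ey_k=1-\gamma^k$. Since $\gamma^2+h^2\sigma^2\ge1$,

$$\mathrm{Var}\,y_{k+1}=\gamma^2\,\mathrm{Var}\,y_k+h^2\sigma^2\,\mathbb Ey_k^2\ge\mathrm{Var}\,y_k+h^2\sigma^2(1-\gamma^k)^2 .$$

Call an integer $j$ *good* if it is odd and $m/100\le j<m/2$. There are at least $m/5$ good integers. Each satisfies $1-\gamma^j\ge1/2$: this is clear if $\gamma<0$, and otherwise $\gamma^j\le e^{-hj}\le e^{-1}$. Hence $\mathbb Ey_k^2\ge h^2\sigma^2m/20$ for all $k\ge m/2$.

The terms $\varepsilon_ky_k$ are orthogonal, so

$$\mathrm{Var}\,\bar y=\frac{\sigma^2}{m^2}\sum_{k=0}^{m-1}(1-\gamma^{m-k})^2\,\mathbb Ey_k^2 .$$

Keeping the terms with $m-k$ good gives $\mathrm{Var}\,\bar y\ge(h\sigma^2/20)^2\ge1$. ∎

### A.6 Proof of Theorem 2

By linearity, an epoch multiplies $\tilde x_i$ by $1-\bar y$, where $\bar y$ is the average of $y_{1,i},\dots,y_{m,i}$ computed for $\tilde x_i=-1$. These multipliers are i.i.d. across epochs. By (4), $y_{k,i}$ follows the recursion of Lemma 4 with

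$$h=\frac{\eta(1+\lambda)}{1+\eta\lambda},\qquad\varepsilon_k=\frac{\omega_{k,i}-1}{1+\lambda}.$$

The rest of the proof uses only the recursion for $u_k$ in (4) and these facts:

- $h\ge\min\{\eta,1\}$, and $h\ge4$ if $\eta\ge16$;
- $\sigma^2\ge1/(9p_i)-1$;
- $d\ge n/2$, $\mathbf P\ge\frac12\|\mathbf x\|^2+\frac\mu2z^2$ and $\mathbf P(\mathbf w^\circ)\le2n$.

In particular, the hypothesis gives $\mathbb E\mathbf P(\tilde{\mathbf w}^{(T)})\le2n\epsilon\le n/10$.

**Large steps.** Suppose $\eta\ge16$, so that $1-h\le-3$. The mean multiplier satisfies $|\phi(1-h)|\ge\frac34\cdot\frac{3^m-1}m\ge1$. Then $\mathbb E\mathbf P(\tilde{\mathbf w}^{(T)})\ge d/2\ge n/4$, a contradiction. Hence $\eta<16$, $h\ge\eta/16$ and $\eta\mu\le1/2$.

**The coordinate $z$.** We have

$$\mathbb E\tilde z^{(T)}=\phi(1-\eta\mu)^T\sqrt{n\kappa}\ge e^{-2\eta\mu mT}\sqrt{n\kappa}.$$

Therefore $\frac n2e^{-4\eta\mu mT}\le2n\epsilon$. As $1/(4\epsilon)\ge\epsilon^{-1/2}$, this gives $\eta mT\ge\frac\kappa8\log(1/\epsilon)$. Consequently

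$$T(n+bm)\ge\frac{n\kappa}8\log(1/\epsilon)\Big(\frac1{\eta m}+\frac b{\eta n}\Big). \tag{11}$$

**The coordinates $x_i$.** Call $i\le d$ *light* if $p_i\le4b/n$. At least $d/2\ge n/4$ indices are light. Suppose that both $\eta m$ and $\eta n/b$ exceed $24000$. Then $m$, $hm$ and $n/b$ all exceed $1500$. Each light index has $\sigma^2\ge n/(72b)$, and so $h\sigma^2\ge20$.

By Lemma 4, the multiplier of a light index has second moment at least $1$. Hence $\mathbb E\mathbf P(\tilde{\mathbf w}^{(T)})\ge n/8$, a contradiction. So one of $\eta m$ and $\eta n/b$ is at most $24000$, and (11) proves the theorem. ∎

### A.7 Proof of Theorem 3

Put $g:=\sqrt n/\log^2n$, so that $T\le g$ and $bmT\le gn$. It suffices to show that $\mathbf P(\tilde{\mathbf w}^{(T)})\ge n/16$ with the stated probability.

**Case 1: $\eta\mu mT\le1/\log n$.** By (4), $\mathbb E|u_{k+1}|\le(1+\eta\mu)\mathbb E|u_k|+\eta\mu|\tilde z|$. So an epoch moves $\tilde z$ by at most $(e^{\eta\mu m}-1)|\tilde z|$ in expected absolute value. Summing over epochs,

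$$\mathbb E|\tilde z^{(T)}-\tilde z^{(0)}|\le(e^{\eta\mu mT}-1)\tilde z^{(0)} .$$

By Markov's inequality, $\tilde z^{(T)}\ge\tilde z^{(0)}/2$ with probability $1-O(1/\log n)$. In that event $\mathbf P(\tilde{\mathbf w}^{(T)})\ge n/8$.

**Case 2: $\eta\mu mT>1/\log n$.** Put $B:=1/\lambda=16\log n$ and $A:=1+B$. Since $\eta mT>n/\log n$,

$$\frac1{\eta\lambda}\le\frac{16\sqrt n}b,\qquad\phi(\theta)\le\frac1{\eta\lambda m}\le\frac{16}{\sqrt n}.$$

Let $D:=\lceil10(1+1/(\eta\lambda))\log n\rceil$. Then $\theta^D\le n^{-10}$. Because $b\le\sqrt n$, we also have $D=O(\sqrt n\log n/b)$.

Fix a light index $i$, as in A.6, and write $p=p_i$ and $\nu=mp$. Then $T\nu\le4g$ and $Dp=O(\log n/\sqrt n)$. Call step $k$ a *hit* if $i\in S_k$. We discard three events.

1. Some epoch has a hit outside $[D,m-D]$, or two hits at distance at most $D$. This has probability at most $(2T+T\nu)Dp=O(1/\log n)$.
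2. We have $p<n^{-2}$ and there is a hit. This has probability at most $mTn^{-2}\le n^{-1/2}$.
3. The number $J$ of hits in some epoch satisfies $1\le J<2\nu/B$. This requires $\nu>8\log n$ and $J\le\nu/2$. By the Chernoff bound, it has probability at most $T/n\le n^{-1/2}$.

Outside these events, consider an epoch with hits $k_1<\dots<k_J$, and normalize $\tilde x_i=-1$. Since $\theta\eta=B(1-\theta)$, solving (4) gives

$$y_k=A(1-\theta^k)-\frac{B(1-\theta)}p\sum_{k_j<k}\theta^{k-1-k_j}y_{k_j}.$$

If $J\ge1$, then $p\ge n^{-2}$ and $J\le m\le n^{3/2}$. The spacing of the hits and induction on $j$ give

$$|y_{k_j}-A|\le An^{-10}+2ABn^{7/2}n^{-10}\le An^{-5}.$$

Averaging over $k$ and using $m-k_j\ge D$, we find that the epoch multiplies $\tilde x_i$ by

$$1-\bar y=-B+A\phi(\theta)+AB(1+\delta)\frac J\nu,\qquad|\delta|\le2n^{-5}.$$

For large $n$ we have $0\le A\phi(\theta)\le1$. If $J=0$, the multiplier is at most $1-B\le-1$. Otherwise $J\ge2\nu/B$, and the multiplier is at least $-B+2A(1-|\delta|)\ge1$.

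Thus each light index satisfies $|\tilde x_i^{(T)}|\ge1$ with probability $1-O(1/\log n)$. By Markov's inequality, at least half of the light indices do so with probability $1-O(1/\log n)$. In that event $\mathbf P(\tilde{\mathbf w}^{(T)})\ge n/16$. ∎

### A.8 Proof of Theorem 4

Both $\nabla\mathbf F$ and $\mathrm{prox}_{\eta,\mathbf G}$ are affine. By unbiasedness,

$$\mathbb E\mathbf w_{k+1}=\mathrm{prox}_{\eta,\mathbf G}\big(\mathbb E\mathbf w_k-\eta\nabla\mathbf F(\mathbb E\mathbf w_k)\big).$$

Averaging also commutes with expectation, so the full-batch run outputs $\mathbb E\tilde{\mathbf w}^{(T)}$. Jensen's inequality compares the objective values. The full-batch cost is $T(n+nm)\le n\,T(n+m)$. ∎

### A.9 Proof of Theorem 5

**Upper bound.** Put $\ell_k:=\|\mathbf y_k\|_1$. On (7) we have $N_k=\ell_k+2\|\mathbf y_k\|+v_k\le3\ell_k+v_k$. Let $s:=\eta N_k$. The sampled term acts on $\mathbf y_k$ in one of three ways.

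- With probability $\ell_k/N_k$, it kicks one entry, which increases the $\ell_1$ norm by at most $s$.
- With probability $2\|\mathbf y_k\|/N_k$, it multiplies $\mathbf y_k$ by $1-s/\|\mathbf y_k\|$.
- Otherwise it leaves $\mathbf y_k$ unchanged.

Let $\ell'$ be the resulting $\ell_1$ norm. Using $\ell_k\le\sqrt n\|\mathbf y_k\|$ and $3\eta^2\sqrt n=\eta/4$,

$$\mathbb E_k(\ell')^2\le(1-2\eta)\ell_k^2+3\eta^2\sqrt n\,\ell_kN_k\le(1-\eta)\ell_k^2+\frac\eta{16}v_k^2 .$$

The snapshot gradient then adds $-3\eta\tilde{\mathbf x}$. Put $D:=7(\mu U+R)$. If $k<m$ and $\|\ell_k\|_{L^2}\le D$, then

$$\|\ell_{k+1}\|_{L^2}\le\big(1-\tfrac{15}{32}\eta\big)D+3\eta R\le D .$$

By induction, (6) holds with $\Gamma=22$. The facts listed at the start of A.3 hold with $\gamma=1-3\eta$ and $q=3$. The condition $\kappa\ge3000\eta\Gamma^2n$ follows from $\kappa\ge C\sqrt n$. So each epoch halves the expected objective, at cost $n+m=O(\sqrt n\,\kappa)$.

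**Lower bound.** Under fixed sampling, coordinate $i\le d$ follows the recursion of Lemma 4 with $h=3\eta$ and $\varepsilon_k=(\omega_{k,i}+2\omega_{k,n-1})/3-1$. The weights are nonnegative, so

$$\sigma^2\ge\tfrac19\mathbb E\omega_{k,i}^2-1=\frac1{9p_i}-1 .$$

The recursion for $u_k$ is unchanged, and the other facts listed in A.6 hold. That proof therefore applies. ∎

## References

[Booth et al., 2009] G. H. Booth, A. J. W. Thom and A. Alavi. Fermion Monte Carlo without fixed nodes: a game of life, death, and annihilation in Slater determinant space. *Journal of Chemical Physics*, 131, 2009.

[Johnson and Zhang, 2013] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

[Lim and Weare, 2017] L.-H. Lim and J. Weare. Fast randomized iteration: diffusion Monte Carlo through the lens of numerical linear algebra. *SIAM Review*, 59(3), 2017.

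[Qian et al., 2021] X. Qian, Z. Qu and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. *Journal of Machine Learning Research*, 22, 2021.

[Shen et al., 2016] Z. Shen, H. Qian, T. Zhou and T. Mu. Adaptive variance reducing for stochastic gradient descent. In *IJCAI*, 2016.

[Spencer et al., 2012] J. S. Spencer, N. S. Blunt and W. M. C. Foulkes. The sign problem and population dynamics in the full configuration interaction quantum Monte Carlo method. *Journal of Chemical Physics*, 136, 2012.

[Stich et al., 2017] S. U. Stich, A. Raj and M. Jaggi. Safe adaptive importance sampling. In *NIPS*, 2017.

[Weare and Webber, 2023] J. Weare and R. J. Webber. Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver. arXiv:2309.17270.

[Xiao and Zhang, 2014] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4), 2014.

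[Zhao et al., 2023] B. Zhao, B. Lyu and M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. *Transactions on Machine Learning Research*, 2023.
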